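# Maximizing Inference Accuracy for Many Edge Devices Sharing a Server Pool: A Square-Root Law up to Logarithmic Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fresa and Champati showed that one Edge Device (ED) offloading inference jobs to one Edge Server (ES) can come within a constant of the optimal total accuracy. We study how this loss scales when any number of EDs share $K$ ESs that differ only in their time budgets. There are $n$ jobs, with known times and with accuracies in $[0,1]$. Counting fractional jobs gives a loss of $O(K)$. We propose a deterministic polynomial-time algorithm, Accuracy Maximization using Grouping and Substitution (AMGS), that never violates a time constraint. On every feasible instance, both its accuracy loss and the number of jobs it discards are $O(\min\{K,\sqrt{K\log K\log n}\})$. We also prove that, unless P $=$ NP, no polynomial-time algorithm that meets the time constraints guarantees a loss of $c\sqrt{K\log n}$, for a constant $c>0$. For equal budgets the lower bound is $c\sqrt K$. Finally, for unequal budgets, the Exponential Time Hypothesis rules out any guarantee $O(K^{1-\delta})$ that is independent of $n$.

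## I. Introduction

An ED that needs Machine Learning (ML) inference on a batch of samples can use its own small models, or it can spend time uploading samples to an ES with a better model. Fresa and Champati [1] formalized this choice as maximizing total accuracy under a time constraint $T$. For one ED and one ES, they showed that a basic solution of the Linear Programming (LP) relaxation splits at most two jobs. Their algorithm AMR² reassigns these two jobs, loses at most $2$ in accuracy, and finishes by $2T$. Discarding the two jobs instead meets $T$ exactly, with the same bound on the loss.

In a deployed system, many EDs compete for a pool of ESs. We therefore consider the following problem: *given $D$ EDs with their own jobs and models, and $K$ shared ESs, how much total accuracy must an efficient scheduler give up if it may not violate any time constraint?*

The argument of [1] gives a loss of $D+K$. Treating each ED as a single agent improves this to $O(K)$, which still charges a job to every ES. Two difficulties stand in the way of a sublinear bound. First, almost every ES must be packed without losing a single job, although it may hold very many. Second, almost every ED must commit to one solution of its own knapsack problem, and each commitment can change the offloaded jobs in bulk. We overcome both by showing that a small number of job counts describe the offloaded set well enough for the ESs to be packed, whichever jobs realize those counts.

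Our main contributions are the following.

- For ESs that differ only in their budgets, we give the algorithm AMGS. On feasible instances, its accuracy loss and its number of discarded jobs are $O(\min\{K,\sqrt{K\log K\log n}\})$, for any number of EDs and models (Theorem 1). For $L$ unrelated pools with $K$ ESs in total, the bound is $O(\sqrt{LK\log K\log n})$ (Corollary 1).
- We prove that it is NP-hard to meet the time constraints with loss $c\sqrt{K\log n}$, or with loss $c\sqrt K$ when the budgets are equal (Theorem 2). As in [1], the hard instances have one ES model and accuracies that depend only on the model. Thus the guarantee of AMGS is optimal up to a factor $O(\sqrt{\log K})$.
- The loss in [1] is independent of $n$. We show that, for unequal budgets and under the Exponential Time Hypothesis (ETH), this property cannot be combined with a loss of $O(K^{1-\delta})$ in polynomial time (Corollary 2).

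Section II reviews related work and Section III gives the model. Sections IV and V describe and analyse AMGS. Section VI proves the lower bounds, and Section VII concludes.

## II. Related Works

### A. Offloading and ML Inference Jobs

Inference with several users or servers has been studied through distributed assignment for proportional fairness [2], profit maximization with differentiated accuracy [3], and online offloading over a shared link [4]. These works have other objectives or other kinds of guarantees. The closest work is [1], whose model we extend. We know of no published additive bound for this extension that is sublinear in $K$.

### B. Job Scheduling

Our problem is a variant of the generalized assignment problem, for which Shmoys and Tardos [5] attain the optimal value by allowing makespan $2T$. The counting argument in [1] follows Potts [6]. It is a form of the Shapley–Folkman lemma, which bounds the error of a separable relaxation in terms of the number of coupling constraints [7], [8].

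Without local processing, and with one ES model, the problem is a multiple knapsack problem. This has a polynomial-time approximation scheme [9], as do several extensions [10]. Their loss is a fraction of the optimum, which may be far larger than $K$. Buchem et al. [11] obtain additive schemes for load balancing by fixing integer job counts in size classes, with the error falling on the machine loads.

For bin packing, grouping and configuration LPs give $O(\log^2\mathrm{OPT})$ and $O(\log\mathrm{OPT})$ extra bins [12], [13], and a constant additive error was recently shown to be NP-hard [14], [15]. These results concern a fixed set of items and count bins. Here the set depends on the EDs' decisions, and the loss counts jobs.

We use several known tools: projected gradient updates [16], the Hardy–Littlewood maximal inequality [17], and the restriction to the two nearest free points from online matching on a line [18]. The new step is a grouping under which those two points stay close together, whichever of them is taken each time.

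## III. System Model

There are $D$ EDs and $K$ ESs. At time zero, ED $d$ holds a set $J_d$ of jobs. These sets are disjoint and contain $n$ jobs in total. All data are rational and known. We write $\log x$ for $\max\{1,\log_2x\}$.

### A. ML Models and Accuracy

ED $d$ has a set $M_d$ of models, and every ES has the same nonempty set $M_0$. Job $j$ has accuracy $a_{ij}\in[0,1]$ on model $i$. This includes the case $a_{ij}=a_i$ of [1].

### B. Processing and Communication Times

For $i\in M_d$ and $j\in J_d$, let $p_{ij}\ge0$ be the local processing time. For $i\in M_0$, let $p_{ij}>0$ be the sum of the communication and processing times, which is the same for every ES. As in [1], this sum is charged to the receiving ES only. ES $k$ has a time budget $T_k$. Unequal budgets describe ESs that are partly busy or are uniformly faster than others.

### C. Optimization Problem

Let $x_{ij}\in\{0,1\}$ indicate that job $j$ runs locally on model $i$, and let $x_{ijk}\in\{0,1\}$ indicate that it runs on model $i$ of ES $k$. Problem $\mathcal P$ is to maximize the total accuracy $A$ subject to

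$$\sum_{j\in J_d}\sum_{i\in M_d}p_{ij}x_{ij}\le T\quad\text{for all }d,\tag{1}$$

$$\sum_{j}\sum_{i\in M_0}p_{ij}x_{ijk}\le T_k\quad\text{for all }k,\tag{2}$$

$$\sum_{i\in M_d}x_{ij}+\sum_{k}\sum_{i\in M_0}x_{ijk}=1\quad\text{for all }d\text{ and }j\in J_d.\tag{3}$$

Let $A^*$ be the optimum. The problem of [1] is the case $D=K=|M_0|=1$, $T_1=T$ and $a_{ij}=a_i$.

Deciding feasibility includes the Partition problem. We therefore require an algorithm to satisfy (1) and (2) exactly, but allow it to *discard* jobs, which then earn nothing. Its *loss* is $A^*-A$. If every ED has a *null model*, with time and accuracy zero, then $\mathcal P$ is always feasible and discarding also respects (3).

## IV. Accuracy Maximization using Grouping and Substitution (AMGS)

In Sections IV and V we assume that $\mathcal P$ is feasible. We first present the relaxation and the grouping, and then the algorithm.

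### A. LP-Relaxation and Counting

Round all accuracies down to multiples of $1/n$. For each job and each accuracy value, keep only a fastest ES model with that accuracy. If $K>n$, keep only the $n$ ESs with the largest budgets. This preserves feasibility, and the new optimum $A'$ is at least $A^*-1$.

An *item* is a remaining pair $o=(i,j)$ with $i\in M_0$, and its time is $p_o=p_{ij}$. The set $O$ of items has at most $n(n+1)$ elements. A *plan* for ED $d$ selects a local model or an item for every job in $J_d$, subject to (1). A *configuration* for ES $k$ is a set of items with total time at most $T_k$.

**Lemma 1.** *In polynomial time one can compute a list of $N=n^{O(1)}$ plans for each ED and a list of $N$ configurations for each ES with the following property. Let every ED and ES choose uniformly from its list. Let $\bar z_o$ be the probability that a plan selects item $o$, and let $\bar w_o$ be the expected number of chosen configurations that contain $o$. Then the plans have expected total accuracy at least $A^*-2$, and*

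$$\bar w_o\le\bar z_o\ \text{ for all }o,\qquad\sum_o(\bar z_o-\bar w_o)\le1.\tag{4}$$

*Proof.* A *profile* consists of one plan per ED and one configuration per ES, with no consistency required. Let $A$ be the accuracy of its plans. Let $u_o$ be the number of its plans that select $o$ minus the number of its configurations that contain $o$, so $|u_o|\le n$. An optimal schedule gives a profile with $A=A'$ and $u=0$.

Put $\theta=1/(|O|n^2)$, $N=|O|^2n^2(n+1)^2$ and $\lambda^1=0$. In round $t=1,\dots,N$, find a profile $(A^t,u^t)$ that maximizes $A-\lambda^t\cdot u$. Let $\lambda^{t+1}$ be the projection of $\lambda^t+\theta u^t$ onto the box $[0,n+1]^O$.

The maximization splits into a multiple-choice knapsack problem for each ED and a knapsack problem for each ES. All values in these problems are polynomially bounded integer multiples of $\theta$. Dynamic programming over values therefore solves them exactly in polynomial time.

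For any $\lambda$ in the box, expanding $\|\lambda^{t+1}-\lambda\|^2$ and summing over $t$ gives, as in [16],

$$\sum_t(\lambda-\lambda^t)\cdot u^t\le\frac{\|\lambda\|^2}{2\theta}+\frac\theta2\sum_t\|u^t\|^2\le N.$$

Since $A^t-\lambda^t\cdot u^t\ge A'$, the averages satisfy $\bar A-\lambda\cdot\bar u\ge A'-1$. Taking $\lambda=0$ gives the accuracy bound. Next take $\lambda_o=n+1$ where $\bar u_o>0$, and $\lambda_o=0$ elsewhere. As $\bar A\le n$, this gives $\sum_o\max\{\bar u_o,0\}\le1$. Finally, whenever $\bar w_o>\bar z_o$, delete $o$ from listed configurations until equality holds. ∎

The next lemma is the counting argument of [1], [6] in general form.

**Lemma 2.** *Suppose that each of several agents has a probability distribution on a listed set of choices, and that $b$ linear functions of the probabilities are given. In polynomial time one can change the distributions, preserving these functions and enlarging no support, so that*

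$$\sum_{\rm agents}(|\mathrm{support}|-1)\le b.$$

*Proof.* Take a basic feasible solution of the system that has one equation per agent and one per function. Its number of positive variables is at most the number of agents plus $b$. ∎

We call an agent *fractional* if more than one choice remains in its support.

### B. Sizes and Groups

AMGS has a parameter $\varepsilon>0$, chosen in Section V. Let $q$ be the largest integer $q\ge0$ with $2^{q+1}\varepsilon\le1$, and let $q=0$ if there is none. In both cases $2^{-q}<4\varepsilon$. Define

$$\Gamma=\lceil6+6\ln(nN)\rceil,\qquad R=\lceil2\Gamma/\varepsilon\rceil+1,\qquad H=\lceil4\varepsilon Kq\rceil+4R+5.$$

If $\sum_o\bar z_o\ge H$, let $\sigma$ be the largest number such that the items with $p_o\ge\sigma$ have $\bar z$-mass at least $H$. Otherwise let $\sigma=\frac12\min_op_o$.

The *size* of item $o$ is $s_o=\min\{p_o/\sigma,1\}$, and $s(\cdot)$ denotes the total size of a set. An item is *full* if $s_o=1$ and *oversize* if $p_o>\sigma$. Under either choice of $\sigma$, the oversize items have $\bar z$-mass less than $H$.

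Let $\mu(x)=\sum_{o:s_o=x}\bar z_o$, and let $X\subset(0,1]$ be the support of $\mu$. Then $\mu(X)\le n$, and $\mu(x)\ge1/N$ for $x\in X$. We partition $X$ into *groups* of consecutive points. For an interval $I$ of length $|I|$, let $\mathrm{in}(I)$ be the total mass of the groups contained in $I$, and let $\mathrm{out}(I)$ be the total mass of the groups that meet $I$.

**Lemma 3.** *In polynomial time one can partition $X$ into at most $R$ groups so that every nonempty open interval $I\subseteq(-1,2)$ satisfies*

$$\mathrm{in}(I)\ge\Big(1-\frac{2\varepsilon}{|I|}\Big)\,\mathrm{out}(I).$$

*Proof.* For $x\in X$, let $\rho(x)$ be the maximum of $|I|/\mu(I)$ over open intervals with $x\in I\subseteq(-1,2)$. The maximum is attained with endpoints in $X\cup\{-1,2\}$, so it is easy to compute. Also $\rho(x)\le3N$.

We bound $\rho$ by the Hardy–Littlewood argument. For $t>0$, the set $\{x:\rho(x)>t\}$ is covered by finitely many intervals with $\mu(I)<|I|/t$. In a minimal subcover no real number lies in three intervals, so the total length is at most $6$. Hence this set has mass at most $6/t$, and

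$$\sum_x\mu(x)\rho(x)\le\int_0^{3N}\min\{n,6/t\}\,dt\le\Gamma.$$

Give $x$ the weight $\mu(x)\rho(x)$. Scan $X$ from left to right, and start a new group whenever the next point would take the current group's weight above $\varepsilon$. Any two consecutive groups together weigh more than $\varepsilon$, so there are at most $R$ groups. A group with at least two points weighs at most $\varepsilon$.

Now fix $I$. It extends to an open interval in $(-1,2)$ whose points of $X$ are exactly those of the groups meeting $I$. Thus $\rho(x)\ge|I|/\mathrm{out}(I)$ on those groups. If a group $g$ meets $I$ without being contained in it, then $g$ has at least two points, and so $\mu(g)\le\varepsilon\,\mathrm{out}(I)/|I|$. There are at most two such groups. ∎

### C. AMGS Description

**Step 1 (relax and group).** Compute the lists of Lemma 1, the sizes, and the groups of Lemma 3.

**Step 2 (round the EDs).** Apply Lemma 2 to the EDs and their plans. Preserve the expectations of the following at most $R+4$ quantities:

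- the number of selected items with size in each group;
- the total size of the selected items;
- the numbers of selected full items and of selected oversize items;
- the total accuracy.

At most $R+4$ EDs remain fractional. Apply Lemma 2 again, now to the individual jobs of these EDs, starting from their marginal distributions. Preserve the same quantities, and also the expected local time of each of these EDs.

Let $z_o$ be the resulting probability that item $o$ is selected, and call $Q=\{o:z_o>0\}$ the *stock*. The fractional jobs will be discarded, but their items stay in $Q$ as placeholders until Step 5.

**Step 3 (round and order the ESs).** Apply Lemma 2 to the ESs and their configurations. Preserve the expected total size and the expected number of items in each group. Let $W_0$ be the set of ESs left with a single configuration, denoted $C_k$. From now on only the sizes of the elements of $C_k$ matter, and we call these elements *slots*.

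For $h=1,\dots,q$, give every ES in $W_{h-1}$ the choices "stay" and "leave", each with probability $1/2$. Apply Lemma 2, preserving the expected number of ESs that stay and their expected number of slots in each group. Let $W_h$ consist of the ESs that stay with positive probability.

If $\sum_o\bar z_o<H$, go to Step 6.

**Step 4 (substitute).** In phase $h=1,\dots,q$, process the ESs of $W_{h-1}\setminus W_h$ one at a time. For each, set $\Delta=0$ and serve its slots in any order. A slot of size $x$ is served as follows.

1. Among the unused stock items, let $x^-$ be the largest size that is at most $x$, and let $x^+$ be the smallest size that is at least $x$.
2. If $x^+-x\le\Delta$, put an unused stock item of size $x^+$ on the ES. Otherwise put one of size $x^-$.
3. Add to $\Delta$ the value $x$ minus the size of the item used.

**Step 5 (fill the vacancies).** Let $Z$ consist of all stock items of fractional jobs and $H$ further full stock items, or all further full stock items if there are fewer than $H$. Discard the items of $Z$. Each one that had been placed leaves a *vacancy* of its own size. Each ES $k$ that was not processed in Step 4 is a vacancy of size $T_k/\sigma$.

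Put the unplaced items of $Q\setminus Z$ into the vacancies, one vacancy after another. When an item does not fit, discard it and move to the next vacancy.

**Step 6 (output).** Discard the fractional jobs and the oversize items. Run each remaining job as assigned.

*Computational complexity.* After Step 1, AMGS computes $q+3$ basic solutions of explicit linear systems and makes two greedy passes. For the values of $\varepsilon$ used below, it is deterministic and runs in polynomial time. We have not optimized the polynomial.

## V. Analysis of AMGS

We first record what the rounding steps achieve.

**Lemma 4.** *After Step 3, the following hold.*

*(a) There are at most $2R+8$ fractional jobs, and they have at most $4R+16$ stock items. The other jobs satisfy (1).*

*(b) All stock items and slots have sizes in $X$. Each group $g$ has at least $\mu(g)$ stock items.*

*(c) For $0\le h\le q$, we have $|W_h|\le2^{-h}K+2R+2$. The ESs in $W_0\setminus W_h$ have at most $(1-2^{-h})\mu(g)$ slots in group $g$.*

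*(d) At most $R+1$ ESs lie outside $W_0$. The set $F=W_0\setminus W_q$ satisfies*

$$\sum_{k\in F}s(C_k)+\sum_{k\notin F}T_k/\sigma\ \ge\ \sum_oz_os_o-1.$$

*Proof.* (a) The second application of Lemma 2 in Step 2 preserves at most $2R+8$ functions, which gives both counts. The expected local time of every ED remains at most $T$, and removing the fractional jobs cannot increase it.

(b) Supports never grow and $\bar w\le\bar z$, so all the sizes lie in $X$. The $z$-mass of group $g$ is $\mu(g)$, and every $z_o$ is at most $1$.

(c) At most $R+1$ ESs are fractional in each halving. Hence $|W_h|\le|W_{h-1}|/2+R+1$, which gives the first claim. In every group, $W_h$ has at least half as many slots as $W_{h-1}$. By (4), $W_0$ has at most $\mu(g)$ slots in $g$. The second claim follows.

(d) The first application of Lemma 2 in Step 3 preserves at most $R+1$ functions. It keeps the expected total size of the configurations at $\sum_o\bar w_os_o$. By (4), this is at least $\sum_o\bar z_os_o-1=\sum_oz_os_o-1$. Every configuration of ES $k$ has size at most $T_k/\sigma$. ∎

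The next lemma is the central step. The stock may differ greatly from the slots within each group, and the choices in Step 4 may deplete it unevenly. Even so, every slot finds a nearby item on each side.

**Lemma 5.** *Whenever a slot is served in phase $h$, both $x^-$ and $x^+$ exist, and $x^+-x^-<2^{h+1}\varepsilon$. Each ES $k\in F$ receives items of total size at most $s(C_k)$. The set $P$ of all items placed in Step 4 satisfies*

$$s(P)\ge\sum_{k\in F}s(C_k)-(H-1).\tag{5}$$

*Proof.* We use induction over the slots. If an unused item has size exactly $x$, the first claim is immediate. Otherwise let $I=(x^-,x^+)$, where we put $x^-=-1$ or $x^+=2$ if the corresponding item does not exist. Then $x\in I$, and every stock item with size in $I$ has been used.

Each of these items was used by an earlier slot whose size also lies in $I$. To see this, consider an earlier slot of size at most $x^-$. Then $x^-\neq-1$, so an item of size $x^-$ was available when that slot was served. Both of its candidates therefore had size at most $x^-$. The same argument applies to slots of size at least $x^+$.

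Counting the current slot as well, the ESs in $W_0\setminus W_h$ have strictly more slots in $I$ than there are stock items in $I$. By Lemma 4(b) and (c),

$$\mathrm{in}(I)<(1-2^{-h})\,\mathrm{out}(I).$$

Since $\mathrm{out}(I)>0$, Lemma 3 gives $|I|<2^{h+1}\varepsilon\le1$. An interval that contains $x\in(0,1]$ and ends at $-1$ or $2$ is longer than $1$. Hence both items exist.

Now consider $\Delta$ for an ES in phase $h$. Taking $x^+$ keeps $\Delta$ nonnegative and does not increase it. The size $x^-$ is taken only when $\Delta<x^+-x$, and the new value $\Delta+x-x^-$ then lies in $[0,x^+-x^-)$. Thus $0\le\Delta<2^{h+1}\varepsilon$ throughout. The final value of $\Delta$ is $s(C_k)$ minus the size placed on ES $k$.

By Lemma 4(c), these final values sum to at most

$$\sum_{h=1}^q\big(2^{1-h}K+2R+2\big)2^{h+1}\varepsilon\le4\varepsilon Kq+4R+4\le H-1.\qquad∎$$

**Lemma 6.** *Step 5 places or discards every unplaced item of $Q\setminus Z$, and it discards at most one of them per vacancy.*

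*Proof.* Step 5 is executed only when the full items have $\bar z$-mass at least $H$, and Step 2 preserves this mass. So the full items in $Z$ have $z$-mass at least $H$. Every item of $Q\setminus Z$ has $z_o=1$. Therefore

$$s(Q\setminus Z)\le\sum_oz_os_o-H.$$

By Lemma 4(d) and (5), the total size of the vacancies is

$$s(P\cap Z)+\sum_{k\notin F}\frac{T_k}{\sigma}\ \ge\ s(P\cap Z)+\sum_oz_os_o-H-s(P)\ \ge\ s(Q\setminus Z)-s(P\setminus Z).$$

The last expression is the total size of the items to be placed. When Step 5 leaves a vacancy, the items put into it and the item discarded together exceed its size. Hence the vacancies cannot run out first. ∎

**Theorem 1.** *If $\mathcal P$ is feasible, then AMGS, with a suitable $\varepsilon$, computes in deterministic polynomial time an assignment that satisfies (1) and (2), discards at most $\Lambda$ jobs, and has total accuracy at least $A^*-\Lambda$, where*

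$$\Lambda=O\Big(\min\Big\{K,\ \sqrt{K\log K\log n}\Big\}\Big).$$

*The implied constant is absolute.*

*Proof.* Constraint (1) holds by Lemma 4(a). By Lemma 5 and the definition of the vacancies, ES $k$ holds items of total size at most $T_k/\sigma$. After Step 6 every remaining item has $p_o=\sigma s_o$, so (2) holds. If Steps 4 and 5 are skipped, every item is oversize and the ESs stay empty.

The discarded jobs are:

- at most $2R+8$ fractional jobs;
- at most $H$ further jobs with an item in $Z$;
- at most one job per vacancy, of which there are at most $(4R+16+H)+(|W_q|+R+1)$;
- fewer than $H$ nonfractional jobs with an oversize item, since Step 2 preserves the oversize mass.

Their number is at most $3H+7R+25+|W_q|$. The expected accuracy after Step 2 is at least $A^*-2$, and each discarded job contributes at most $1$ to it. Hence we may take

$$\Lambda=O(\varepsilon Kq+R+|W_q|).$$

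Choose a rational $\varepsilon$ within a factor $2$ of $\sqrt{\Gamma/(K\log K)}$. Then $q=O(\log K)$ and $|W_q|\le4\varepsilon K+2R+2$. Since $\Gamma=O(\log n)$, we get $\Lambda=O(\sqrt{K\log K\log n})$.

Choosing $\varepsilon=\Gamma$ instead gives $R=3$, $q=0$ and $|W_0|\le K$, so $\Lambda=O(K)$. We use the choice with the smaller bound. ∎

The result extends to several sites, which an ED may reach over links of different rates, or not at all.

**Corollary 1.** *Suppose that the $K$ ESs form $L$ pools, and that times and accuracies may depend arbitrarily on the pool but not on the ES within it. On feasible instances, Theorem 1 holds with $\Lambda=O(\sqrt{LK\log K\log n})$.*

*Proof.* If $L\ge n$, discarding everything meets the bound. Otherwise let an item also specify a pool, and preprocess each pool separately. Then $|O|=n^{O(1)}$ and $|u_o|\le n$, so Lemma 1 is unchanged.

Give pool $l$, with $K_l$ ESs, its own parameters, sizes and groups. Carry out Step 2 once, preserving the quantities of all pools together. This leaves $O(\sum_lR_l)$ fractional jobs and placeholders. Carry out Steps 3–6 in each pool. Lemmas 5 and 6 do not depend on the number of placeholders, so they still apply. The total is $O(\sum_l\sqrt{K_l\log K\log n})$, and $\sum_l\sqrt{K_l}\le\sqrt{LK}$. ∎

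***Remark:*** Suppose that every job can run within $T$ on an ES model that is at least as accurate for it as any other model. This is the setting of Corollary 1 in [1]. Then $\Lambda$ additional ESs with budget $T$ can take the discarded jobs, one each. All jobs then finish on time, with total accuracy at least $A^*-2$.

## VI. Lower Bounds

We reduce from the maximum independent set problem. Each vertex becomes an ED that gains a small amount if it offloads all of its contested jobs. Each edge becomes a set of ESs that can absorb the jobs of only one endpoint without a penalty.

### A. The Reduction

Let $G$ be a graph with edges $1,\dots,\ell$, no isolated vertices, and independence number $\alpha(G)$. Given an integer $r\ge1$, define

$$B_e=2^{\lfloor(e-1)/r\rfloor},\qquad\gamma_e=\frac1{8rB_e},\qquad y_e=\frac12+\sum_{f<e}\gamma_f.$$

Each value of $B_e$ occurs at most $r$ times, so

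$$\sum_{f\ge e}\gamma_f\le\frac1{4B_e},\qquad\frac12\le y_e\le\frac34.\tag{6}$$

Put $B=B_\ell$, $T=B+1$ and $\tau_e=1+(2B)^{e-\ell-1}$.

*The ESs.* There is one ES model, with accuracy $1$. A job of *type* $e$ takes time $\tau_e$ on it. For each edge $e$ there are $2r$ ESs of type $e$, each with budget $B_e\tau_e$. We have $B_e(\tau_e-1)<1$, and $B_e(\tau_e-1)<\tau_f-1$ for $f>e$. So an ES of type $e$ holds at most $B_e$ jobs, and at most $B_e-1$ if one of them has a type above $e$.

*The EDs.* Vertex $v$ has $2rB_e$ jobs of type $e$ for each incident edge $e$. Let $n_v$ be the number of these typed jobs. It also has $n_v+1$ *padding* jobs. Its models are:

- a null model;
- a model with accuracy $1/4$ that runs a padding job in time $T/(n_v+1)$;
- for each incident edge $e$, a model with accuracy $5/4-y_e$ that runs a type-$e$ job in time $T/n_v$.

All other job–model pairs take time $2T$, including padding jobs on an ES. We count a job on the null model as discarded. ED $v$ can run any $n_v$ of its jobs. The only way to run more is to run exactly its $n_v+1$ padding jobs.

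The instance has

$$K=2r\ell,\qquad n\le10r\ell B,\qquad B\le2^{\ell/r},\tag{7}$$

and its numbers have bit length polynomial in $\ell$ and $r$.

**Lemma 7.** *There is a number $A_0$ such that $A^*=A_0+\alpha(G)/4$. From any assignment that satisfies (1) and (2) and has accuracy $A$, one can find in polynomial time an independent set of size at least $4(A-A_0)$.*

*Proof.* Call $y_e$ the *price* of a type-$e$ job, and write $y(j)$ for the price of job $j$. By the choice of accuracies,

$$A=\sum_{j\text{ typed}}(1-y(j))+\frac{\#\{\text{jobs run locally}\}}4+\sum_{j\text{ offloaded}}y(j)-\sum_{j\text{ typed, discarded}}(1-y(j)).$$

Define

$$A_0=\sum_{j\text{ typed}}(1-y(j))+\frac14\sum_vn_v+\sum_e2rB_ey_e.$$

Call a type-$f$ job *misplaced* if it is discarded or runs on an ES of another type, and give it the *penalty* $\gamma_f$.

On an ES of type $e$, the prices and penalties sum to at most $B_ey_e$. Indeed, a job of type at most $e$ contributes at most $y_e$. By (6), a job of a higher type contributes at most $y_e+1/(4B_e)$. If such a job is present, the sum is at most $(B_e-1)y_e+1/4\le B_ey_e$.

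For a discarded type-$f$ job we have $1-y_f\ge1/4\ge\gamma_f$. Let $U$ be the set of EDs that run $n_v+1$ jobs. Then

$$A\le A_0+|U|/4-(\text{total penalty}).$$

If both endpoints of $e$ lie in $U$, none of the $4rB_e$ jobs of type $e$ runs locally. At most $2rB_e$ of them fit on ESs of type $e$, so their penalties total at least $2rB_e\gamma_e=1/4$. Deleting from $U$ one endpoint of each such edge leaves an independent set of size at least $4(A-A_0)$.

Conversely, let $U$ be independent. For each edge $e$, fill its ESs with the type-$e$ jobs of one endpoint, using the endpoint in $U$ if there is one. Each ED in $U$ runs its padding jobs. Every other ED runs its remaining typed jobs and enough padding jobs to reach $n_v$ jobs. The accuracy is $A_0+|U|/4$. ∎

**Lemma 8.** *From $G$ one can construct in polynomial time an instance with $K=2\ell^2$ and $T_k=T$ for all $k$ for which the conclusions of Lemma 7 hold.*

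*Proof.* Take $r=\ell$. Then $B_e=1$ and $y_e+\gamma_e\le5/8$ for every $e$. Set $T=T_k=1$, and change the ES time of type $e$ to $\tau_e=\frac13+\frac e{12\ell}$.

Add an ED that has only the null model and holds $2\ell$ *blockers* for each edge $e$. A blocker of $e$ has ES time $1-\tau_e$ and price $3/2-y_e\le1$. An ES now holds at most two jobs and at most one blocker. A blocker of $e$ can share an ES only with a job of type at most $e$.

Call a type-$e$ job misplaced if it is discarded or is offloaded without a blocker of $e$ on its ES. On an ES with a blocker, the prices and penalties sum to at most $3/2$. Without a blocker they sum to at most $5/4$. Redefine

$$A_0=\sum_{j\text{ typed or blocker}}(1-y(j))+\frac14\sum_vn_v+\frac{3K}2.$$

Discarded blockers only lower $A$, so again $A\le A_0+|U|/4-(\text{total penalty})$. At most $2\ell$ jobs of type $e$ share an ES with a blocker of $e$. Hence an edge inside $U$ again costs at least $1/4$. For the converse, use the schedule of Lemma 7 and pair each offloaded typed job with a blocker of its own edge. ∎

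### B. Hardness of Additive Approximation

We use the following result of Alimonti and Kann [19]. For some $\eta>0$, it is NP-hard to find an independent set of size at least $(1-\eta)\alpha(G)$ in graphs of maximum degree three. In these graphs $\alpha(G)\ge\ell/6$.

**Theorem 2.** *There is a constant $c>0$ such that, unless P $=$ NP, no polynomial-time algorithm that satisfies (1) and (2) guarantees a loss of at most $c\sqrt{K\log n}$. If $T_k=T$ for all $k$, the same holds for a loss of $c\sqrt K$. Both statements hold on feasible instances with one ES model, at most five models per ED, and accuracies that depend only on the model.*

*Proof.* Let $G$ have maximum degree three. By Lemmas 7 and 8, a loss of at most $\eta\ell/24$ yields an independent set of size at least $\alpha(G)-\eta\ell/6\ge(1-\eta)\alpha(G)$.

For the first statement take $r=\lceil\ell/\log\ell\rceil$. By (7), $B\le\ell$, $n\le10\ell^3$ and $K=O(\ell^2/\log\ell)$. The reduction is therefore polynomial, and $\sqrt{K\log n}=O(\ell)$. For the second statement, Lemma 8 gives $\sqrt K=O(\ell)$. A sufficiently small $c$ works in both cases. ∎

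Our last result uses a stronger form of the same hardness. Dinur's quasi-linear PCP theorem [20], followed by the linear-size reductions of [21], maps a 3-SAT formula with $t$ clauses to a bounded-degree graph with $\ell\le t(\log t)^{O(1)}$ edges. For some constant $\eta'>0$, knowing $\alpha(G)$ within $\eta'\ell$ decides the formula. ETH excludes deciding it in time $2^{o(t)}$ [22].

**Corollary 2.** *Assume ETH and let $0<\delta<1$. For arbitrary budgets $T_k$, no polynomial-time algorithm that satisfies (1) and (2) guarantees a loss of $O(K^{1-\delta})$ independently of $n$.*

*Proof.* Apply Lemma 7 to the graph above with $r=\lceil\ell^\delta\rceil$. By (7), the instance has size $2^{O(\ell^{1-\delta})}$, and $K=O(\ell^{1+\delta})$. The loss would be $O(\ell^{1-\delta^2})=o(\ell)$. The algorithm would thus decide the formula in time $2^{O(\ell^{1-\delta})}=2^{o(t)}$. ∎

## VII. Conclusion

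We have studied accuracy maximization under exact time constraints when many EDs share $K$ ESs that differ only in their budgets. On feasible instances, AMGS loses $O(\min\{K,\sqrt{K\log K\log n}\})$, whereas a loss of $c\sqrt{K\log n}$ is NP-hard to guarantee. When $n$ is polynomial in $K$, the loss per ES therefore tends to zero like $K^{-1/2}$, up to logarithmic factors, and this exponent is optimal unless P $=$ NP.

A factor $\sqrt{\log K}$ remains between the two bounds. We also do not know whether a loss of $O(\sqrt K)$, independent of $n$, is attainable for equal budgets. Our results are worst-case guarantees, and we have not evaluated AMGS experimentally.
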